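# Thermalization of random free fermions by one flipped spin

Claude

*Autonomous unpublished manuscript*

### One-body ETH for all eigenstates at any coupling

**Abstract.** We add to the random free fermion model a single fermion of opposite spin, coupled to the others by a complex Gaussian two-body interaction with the usual $N^{-3/2}$ scaling. The norm of this interaction stays bounded as the number of sites $N$ grows. At fixed filling and any fixed nonzero coupling, we prove that with probability tending to one the one-body density matrix of *every* eigenstate approaches the Fermi–Dirac matrix at its energy density. The convergence holds in normalized Hilbert–Schmidt norm and entry by entry in the site basis. Both statements fail without the interaction. We also prove that every initial state with a narrow distribution of the energy density thermalizes in the same sense, on time average, within a time of order $N$. This order is optimal. The proof uses a regular limiting density of states, a bound on level clustering and, for the entrywise statement, delocalized orbitals. It does not use level repulsion.

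## 1. Introduction

An isolated quantum system can forget every initial condition only if all of its stationary states look thermal. This is the strong form of the eigenstate thermalization hypothesis (ETH) [1, 2]. For a weakly interacting Fermi gas it predicts Fermi–Dirac occupation numbers in each eigenstate. The prediction has long been tested numerically on random two-body interactions [3].

Magán [4] proposed free fermions with a Gaussian Orthogonal Ensemble (GOE) hopping matrix as a solvable example of ETH. Guo and Huang [5] determined which statistical features of that matrix are responsible for the relaxation and the eigenstate statistics of the model. The model is integrable, however. Its orbital occupations are conserved, and exponentially many eigenstates are not thermal [6]. Interacting perturbations are the first open direction listed in [5].

Heuristic and numerical work suggests that a single impurity can make a whole many-body system thermalize [7, 8]. The published rigorous results on strong ETH that we know of are of two other kinds. Some perturb the system by a random matrix on the full Hilbert space, which contains interactions of every order [9, 10]. Others treat the coarse spatial density of free fermions [11, 12]. The latter say nothing about the distribution of the particles over energies, and give no useful thermalization time.

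In this paper we flip one spin and let it scatter off the remaining fermions through a random two-body interaction. The filling and the coupling $\lambda>0$ are fixed and arbitrary.

*Main result I: every eigenstate is thermal for one-body observables.* With high probability, all eigenstates simultaneously have a one-body density matrix close to the Fermi–Dirac matrix at their energy density. No coarse graining of the orbitals is needed, and no part of the spectrum is excluded. For delocalized orbitals the statement holds for each individual $c_i^\dagger c_j$.

*Main result II: every initial state of nearly definite energy density thermalizes in time $O(N)$.* The same conclusions hold for time averages over $[0,T]$ with $T\ge KN$. The initial state may depend on the random couplings in any way.

The difficulty is the number of eigenstates. To exclude one exception among $e^{cN}$ states, we must follow a large multiple of $N$ collisions with exponential accuracy. The impurity has only $N$ orbitals and visits each of them many times, so crossing diagrams are not small in absolute value. Strong convergence theorems for random matrices do not reach this regime: they require a fixed degree and coefficients of dimension $e^{o(N)}$ [13].

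The proof has four ingredients:

1. A small complex coupling turns the problem into a resolvent bound.
2. The averaged motion of the impurity is a reversible walk on occupation patterns, which can linger only near Fermi–Dirac profiles.
3. The dispersion of the impurity damps diagrams in which it retraces its path.
4. The dispersion of the Fermi gas cancels diagrams with extensively many crossings.

The idea of beating the dimension by an escape estimate comes from quantum chaos [14]. Our expansion is a relative of the non-backtracking expansions of [15, 16], and the use of a complex coupling is in the spirit of [17].

Section 2 defines the model and states the theorems. Section 3 studies the averaged motion, and Sec. 4 estimates the diagrams. Section 5 completes the proofs, and Sec. 6 gives an outlook. The contraction rules and the verification for the GOE are in the appendices.

## 2. Random free fermions with one flipped spin

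### 2.1 The model

We place $N_p$ spin-up fermions and one spin-down fermion on $N$ sites, with $N_p/N\to f\in(0,1)$. The Hilbert space is $\bigwedge^{N_p}\mathbb C^N\otimes\mathbb C^N$. For an $N\times N$ matrix $A$, put $\hat A=\sum_{ij}A_{ij}c_i^\dagger c_j$, acting on the first factor. The Hamiltonian is

$$
H=\hat h\otimes 1+1\otimes h+X,\qquad X=\frac{\lambda}{N^{3/2}}\sum_{i,j,k,l}J_{ik,jl}\;c_i^\dagger c_j\otimes|k\rangle\langle l| . \tag{1}
$$

Here $J$ is an $N^2\times N^2$ GUE matrix, with $\mathbb E J_{\mu\nu}J_{\mu'\nu'}=\delta_{\mu\nu'}\delta_{\nu\mu'}$. We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

The hopping matrix $h$ is deterministic and Hermitian, with eigenvalues $\epsilon_1\le\dots\le\epsilon_N$. We use two assumptions.

**(A1)** $\|h\|\le3$, and the empirical eigenvalue distribution converges weakly to a density $\rho$ that is Hölder continuous on $\mathbb R$ and has support $[-2,2]$.

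**(A2)** The number of pairs $(a,b)$ with $|\epsilon_a-\epsilon_b|\le1/N$ is at most $C_*N$.

Appendix B checks these for the GOE. Fix an eigenbasis of $h$, whose members we call orbitals, and let $d_a$ be the corresponding annihilation operators. Since the law of $J$ is unitarily invariant, in the orbital basis

$$
X=\sqrt s\sum_{a,b}d_a^\dagger d_b\otimes J^{ab},\qquad s=\frac{\lambda^2}{N^2},\qquad \mathbb E J^{ab}_{kl}J^{a'b'}_{k'l'}=\frac1N\delta_{ab'}\delta_{ba'}\delta_{kl'}\delta_{lk'} . \tag{2}
$$

A *configuration* $x$ is a set of $N_p$ orbitals. It has occupations $x_a\in\{0,1\}$ and energy $E_x=\sum_a\epsilon_ax_a$. The symbol $\sum_{y\sim x}$ denotes the sum over labels $(a,b)$ with $d_a^\dagger d_b|x\rangle=\pm|y\rangle$. We call such a step a *move*.

Let $e_-$ and $e_+$ be the extreme values of $\int\epsilon\, n\rho$ over functions $0\le n\le1$ with $\int n\rho=f$. For $e_-<e<e_+$, let

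$$
n_e(\epsilon)=\frac1{1+\exp(\beta\epsilon-\mu)}
$$

be the unique Fermi–Dirac function with $\int n_e\rho=f$ and $\int\epsilon\, n_e\rho=e$. For $e\le e_-$ or $e\ge e_+$, let $n_e$ be the limiting step function. The map $e\mapsto n_e$ is uniformly continuous into $L^1(\rho)$.

Put $\varphi_A(e)=\operatorname{tr}(A\,n_e(h))$. Since the $n_e$ are monotone, we have, uniformly in $e,e'$ and $\|A\|\le1$,

$$
|\varphi_A(e)-\varphi_A(e')|\le\int|n_e-n_{e'}|\rho+o(1). \tag{3}
$$

### 2.2 Eigenstate thermalization and the thermalization time

The one-body density matrix of a state $\Psi$ is defined by $\operatorname{Tr}(A\Gamma^\Psi)=\langle\Psi,\hat A\Psi\rangle$. Let $\mathcal V$ be a deterministic set of at most $N^3$ unit vectors whose orbital components satisfy $\sum_a|v_a|^4\le C_*/N$.

**Theorem 2.1 (All eigenstates).** *Assume (A1) and (A2), and fix $\lambda>0$ and $\alpha>0$. For large $N$, with probability at least $1-e^{-N}$, every normalized solution of $H\Psi=E\Psi$ satisfies*

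$$
\frac1N\|\Gamma-n_e(h)\|_2^2\le\alpha,\qquad \max_{v\in\mathcal V}\big|\langle v,(\Gamma-n_e(h))v\rangle\big|\le\alpha, \tag{4}
$$

*where $\Gamma=\Gamma^\Psi$ and $e=E/N$.*

This is the stationary case of the next theorem. Write $\Psi_t=e^{-iHt}\Psi$.

**Theorem 2.2 (All initial states).** *Under the same hypotheses there are $K,\alpha_0>0$ such that the following holds for large $N$, with probability at least $1-e^{-N}$. Let $T\ge KN$ and $e\in\mathbb R$, and let $\Psi$ be any unit vector with $\|(H/N-e)\Psi\|\le\alpha_0$. Then:*

*(a) The bounds (4) hold for $\Gamma=T^{-1}\int_0^T\Gamma^{\Psi_t}dt$.*

*(b) For every Hermitian $A$ that is diagonal in the orbital basis and has $\|A\|\le1$,*

$$
\frac1T\int_0^T\big\|\big(\hat A/N-\varphi_A(e)\big)\Psi_t\big\|^2dt\le\alpha . \tag{5}
$$

*Part (b) requires only (A1).*

The operators in (b) are conserved at $\lambda=0$. By (5), measuring any one of them gives the thermal value, with high probability and at most times.

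**Corollary 2.3.** *Let $h=V/\sqrt N$, where $V$ is a GOE matrix with unit off-diagonal variance, independent of $J$. For every $\lambda>0$, the maxima over normalized eigenvectors*

$$
\max_\Psi\max_{i,j}\big|\langle c_i^\dagger c_j\rangle_\Psi-f\delta_{ij}\big|,\qquad \max_\Psi\frac1N\sum_a\big|\langle d_a^\dagger d_a\rangle_\Psi-n_{E/N}(\epsilon_a)\big|^2
$$

*tend to zero in probability.*

**Remark 2.4.** Both limits fail at $\lambda=0$. For the first, fill the orbitals with the largest weight on site 1. For the second, fill the middle of the band.

**Remark 2.5.** The order $N$ of the time is optimal. Let $A$ be as in (b). Lemma A.2 gives $\|[H,\hat A]\|\le2C_0$ with high probability. Hence $N^{-1}\sum_a|\langle d_a^\dagger d_a\rangle_t-\langle d_a^\dagger d_a\rangle_0|\le2C_0t/N$ in every state.

## 3. Averaged motion of the impurity

### 3.1 Block observables

Fix $r\ge1$ and divide the orbitals into consecutive blocks of size $r$, the last one possibly shorter. Let $\mathcal A_r$ be the set of Hermitian block-diagonal matrices with $\|A\|\le1$ and with $A_{ab}=0$ whenever $|\epsilon_a-\epsilon_b|>N^{-1/2}$. Most of the paper is devoted to the following statement.

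**Proposition 3.1.** *Assume (A1). For all $r$ and $\alpha$ there are $K,\alpha_0$ such that, for large $N$ and with probability at least $1-2e^{-2N}$, the bound (5) holds for all $A\in\mathcal A_r$ and all $T,e,\Psi$ as in Theorem 2.2.*

The proof uses parameters $\delta_1,\delta,\ell_0,\theta,\xi,K_0$, chosen in this order, and a damping $\eta\in(0,1]$. Constants $c,C$ depend only on $\lambda,f,\rho,r,\delta_1$ unless we say otherwise. The limit $N\to\infty$ is taken last.

Partition $\mathbb R$ into finitely many intervals, called *cells*, each meeting $[-2,2]$ in a length between $\xi/2$ and $\xi$. The *profile* $n^x$ of a configuration is the step function that gives the occupied fraction of the orbitals in each cell. With $e(x)=\int\epsilon\, n^x\rho$, we have $|e(x)-E_x/N|\le C\xi+o(1)$. For $A\in\mathcal A_r$ define

$$
F=\hat A/N-\varphi_A(e(x)),\qquad D(x)=\langle x|F|x\rangle=\frac1N\sum_aA_{aa}\big(x_a-n_{e(x)}(\epsilon_a)\big),
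$$

where functions of $x$ act as diagonal operators. Then $\|F\|\le2$. By (3), $\|[F,d_a^\dagger d_b]\|=o(1)$, and $D$ changes by $o(1)$ under a move.

For any configuration $x'$ and any vector $\psi$, we have, with an absolute constant,

$$
\|F\psi\|^2\le C\sum_x\Big(D(x)^2+\frac{|x\setminus x'|+1}{N}\Big)|\psi_x|^2 . \tag{6}
$$

To see this, apply the particle–hole transformation that maps $|x'\rangle$ to the vacuum. The new number operator is $\mathcal N=2|x\setminus x'|\le N$. The off-diagonal part of $\hat A$ becomes a number-conserving term and two pair terms. On $\psi$, the first is bounded by $2\|\mathcal N\psi\|$ and each of the others by $2\|A\|_2\|(\mathcal N+1)^{1/2}\psi\|$ [18, Lemma 3.1].

### 3.2 A self-consistent resolvent

By (A1), the function $m(z)=\int\rho(\epsilon)(z-\epsilon)^{-1}d\epsilon$ is bounded on the upper half-plane. For a profile $n$, let $S_n$ be the image of the measure $\lambda^2n(\epsilon)(1-n(\epsilon'))\rho(\epsilon)\rho(\epsilon')\,d\epsilon\,d\epsilon'$ under $\Omega=\epsilon'-\epsilon$. Consider the equation

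$$
\sigma_n(z)=\int m\big(w_n(z-\Omega)\big)S_n(d\Omega),\qquad w_n(z)=z-\sigma_n(z). \tag{7}
$$

Its right side preserves the class of analytic functions with $\operatorname{Im}\sigma\le0$ and $|\sigma|\le\lambda^2/\operatorname{Im}z$. It is a contraction on $\operatorname{Im}z\ge2\lambda$. By Vitali's theorem, (7) has a unique solution in this class, and the solution is continuous in $n$, locally uniformly in $z$.

The equation gives first $|\sigma_n|\le C$ and then $|\sigma_n(z)|\le C/(1+|z|)$. So the continuity in $n$ is uniform on the line $\operatorname{Im}z=\eta$. Moreover, $\sigma_n$ is the Cauchy transform of a positive measure of mass at most $\lambda^2$. For real $\epsilon$, the function $(w_n-\epsilon)^{-1}$ is the Cauchy transform of a probability measure.

Fix $E$ with $e_-+\delta_1\le E/N\le e_+-\delta_1$, and set

$$
\omega_x=E-E_x,\qquad\sigma_x=\sigma_{n^x}(\omega_x+i\eta),\qquad w_x=\omega_x+i\eta-\sigma_x,\qquad G_x=(w_x-h)^{-1}.
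$$

Let $G=\sum_x|x\rangle\langle x|\otimes G_x$, $\gamma_x^2=\operatorname{tr}G_x^*G_x$ and $\kappa_x=\operatorname{Im}w_x$. The operator $\Sigma=\mathbb E[XGX]$ is diagonal, with $\Sigma_x=s\sum_{y\sim x}\operatorname{tr}G_y$.

**Lemma 3.2.** *Let $\xi\le c\eta^3$ and let $N$ be large. Then*

$$
|\Sigma_x-\sigma_x|\le C\xi\eta^{-2}\le\eta/2,\qquad \|G_x\|\le\frac{C}{1+|\omega_x|}.
$$

*For each fixed $R$ we have $\kappa_x\ge c_R>0$ whenever $|\omega_x|\le R$, with $c_R$ independent of $\eta$ and $\xi$.*

*Proof.* A move changes the profile by $o(1)$. Hence $\operatorname{tr}G_y=m(w_{n^x}(\omega_x-\Omega+i\eta))+o(1)$, where $\Omega=E_y-E_x$. The main term is $\eta^{-2}$-Lipschitz in $\Omega$. Rounding the orbital energies to their cells and comparing with (7) gives the first bound.

Now let $|\omega_x|\le R$ and $n=n^x$. Compare $n$ with the Fermi sea of the same filling. Its excess energy $u$ is at least $\delta_1/2$. The mass $u'$ of particles above the Fermi level equals the mass of holes below it, and $u'\ge u/4$. Transitions from the former to the latter give $\int\Omega_-\,dS_n\ge\lambda^2uu'\ge c$. In the same way $\int\Omega_+\,dS_n\ge c$.

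Reweighting the positive and negative parts of $S_n$, we find a probability density $S'\le CS_n$ with mean zero, support in $[-4,4]$ and $S'\le C$. Its Fourier transform satisfies $|\hat S'(t)|\le1-c\min(1,t^2)$ and $\int|\hat S'|^2\le C$. The local central limit theorem therefore holds uniformly. So, on any fixed interval, $S_n^{*k}$ is bounded below for a suitable $k$, uniformly in $n$.

Put $\kappa(\omega)=\operatorname{Im}w_n(\omega+i\eta)$ and $\varrho(\omega)=-\operatorname{Im}m(w_n(\omega+i\eta))$. Then $\varrho/\pi$ is a probability density. Since $m(w_n(iy))=(iy)^{-1}+O(y^{-2})$, it has mass at least $1/4$ in $[-C,C]$. Equation (7) and the definition of $m$ give

$$
\kappa\ge S_n*\varrho,\qquad \varrho(\omega)\ge c\,\kappa(\omega)/(1+\omega^2).
$$

Iterating $k$ times yields $\kappa\ge c_{R,k}\,S_n^{*k}*\varrho\ge c_R$ on $[-R,R]$. The bound on $G_x$ follows from this for bounded $\omega_x$, and from $|\sigma_x|\le C$ for large $\omega_x$. ∎

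From now on $\xi\le c\eta^3$. Define $(P\phi)_x=s\sum_{y\sim x}\gamma_y^2\phi_y$. Since $-\operatorname{Im}\operatorname{tr}G_y=\gamma_y^2\kappa_y$, the lemma gives

$$
P\kappa=-\operatorname{Im}\Sigma\le\kappa-\eta/2 . \tag{8}
$$

**Lemma 3.3.** *There are numbers $\tilde\gamma_x\le\gamma_x$ with $|\operatorname{tr}G_xG_y|\le\tilde\gamma_x\tilde\gamma_y$ for all $x,y$. If $\tilde P$ is defined like $P$ with $\tilde\gamma$ in place of $\gamma$, then*

$$
P^\ell1\le Ce^{-c\eta\ell},\qquad \tilde P^\ell1\le Ce^{-c\ell}.
$$

*Proof.* Choose $R_0$ so that $\lambda^2\gamma_x^2\le1/2$ for $|\omega_x|>R_0$. Let $\iota$ be the indicator of $|\omega_x|\le R_0$. Then

$$
P1\le\tfrac12+C_1P(\iota\kappa)\le\tfrac12+C_1\kappa .
$$

Iteration, together with (8) and $\kappa\le C$, proves the bound on $P^\ell1$.

Let $G_x(k)=(w_x-\epsilon_k)^{-1}$. Lagrange's identity gives

$$
\gamma_x^2\gamma_y^2-|\operatorname{tr}G_xG_y|^2=\frac{|\bar w_x-w_y|^2}{2N^2}\sum_{k,l}(\epsilon_k-\epsilon_l)^2\,|G_x(k)G_x(l)G_y(k)G_y(l)|^2 .
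$$

If $\iota_x=1$, then $|\bar w_x-w_y|\ge c(1+|w_y|)$. The right side is then at least $c(1+|w_y|)^{-2}\ge c\gamma_x^2\gamma_y^2$. So we may take $\tilde\gamma_x^2=(1-c_1\iota_x)\gamma_x^2$. With $t=c_1/C_1$ we obtain

$$
\tilde P(\kappa+t)\le\kappa+t/2\le(1-c)(\kappa+t),
$$

which proves the bound on $\tilde P^\ell1$. ∎

The second rate does not depend on $\eta$. It is the damping of retraced paths mentioned in the Introduction.

### 3.3 Detailed balance and the Fermi–Dirac profile

Let $(\mathcal K\phi)_x=s\sum_{y\sim x}\gamma_x\gamma_y\phi_y$. This symmetric kernel is familiar from the theory of self-consistent equations [19]. By (8), the function $v=\gamma\kappa$ satisfies $\mathcal Kv\le v$. Hence $\|\mathcal K\|\le1$, and for real $\phi=v\chi$,

$$
\mathcal E(\phi):=\langle\phi,(1-\mathcal K)\phi\rangle\ge\frac s2\sum_x\sum_{y\sim x}\gamma_x\gamma_yv_xv_y(\chi_x-\chi_y)^2 . \tag{9}
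$$

**Lemma 3.4.** *For every $\delta>0$ there is $C_\delta$, independent of $\eta$ and $\xi$, such that the following holds for small $\xi$ and large $N$, uniformly in $A$ and $E$. If $\phi$ is real and supported on configurations containing a given set $I$, then*

$$
\sum_x\phi_x^2\Big(D(x)^2+\frac{|I|}N\Big)\le\delta\|\phi\|^2+C_\delta\,\mathcal E(\phi).
$$

*Proof.* Otherwise there is a sequence with $\xi\to0$, $N\to\infty$ as fast as we wish, $\|\phi\|=1$ and $\mathcal E(\phi)\to0$, along which the left side exceeds $\delta$. We may assume $E/N\to e$.

We have $\|\phi-\mathcal K\phi\|^2\le2\mathcal E(\phi)$ and $\|1_{|\omega|>R}\mathcal K\|\le C/R$. So $\omega$ is tight under $\phi^2$, and it suffices to sum over $|\omega_x|\le R$. On every such shell, $\gamma$ and $v$ are bounded above and below. A move that empties an orbital of $I$ leads to $\chi_y=0$. Thus (9) gives $|I|/N\to0$.

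It remains to treat $D$. Put $p_a=(\epsilon_a,A_{aa})$ and $\nu_x=N^{-1}\sum_{a\in x}\delta_{p_a}$. Along a subsequence, $N^{-1}\sum_a\delta_{p_a}$ converges to a measure $\tau$. Also, $\sum_x\chi_x^2\,\delta_{(\nu_x,\omega_x)}$ converges vaguely to a measure $\Pi(d\nu)\mu_\nu(d\omega)$, where each $\mu_\nu$ is a nonzero Radon measure. For $\Pi$-almost every $\nu$ we have $\nu=n\tau$ with $0\le n\le1$, total mass $f$ and energy $e$.

The move $y=x\setminus\{a\}\cup\{b\}$ satisfies $\omega_x+\epsilon_a=\omega_y+\epsilon_b$. For continuous $\Theta$ and $\psi\in C_c(\mathbb R)$, (9) and Cauchy–Schwarz give

$$
\frac1{N^2}\sum_x\sum_{a\in x,\,b\notin x}(\chi_x^2-\chi_y^2)\,\Theta(\nu_x,p_a,p_b)\,\psi(\omega_x+\epsilon_a)\to0 .
$$

Reindex the second term by $y$ and pass to the limit. With $U(\epsilon)=\int\psi(\omega+\epsilon)\mu_\nu(d\omega)$, we find

$$
n(p)(1-n(p'))\,U(\epsilon)=n(p')(1-n(p))\,U(\epsilon') .
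$$

This holds for almost every $\nu$, for all $\psi$ by separability, and for $\tau$-almost all $p,p'$.

Choose $\psi\ge0$ with $U>0$ on $[-6,6]$. Integration over $p'$ shows that $n/(1-n)$ is a positive multiple of $1/U(\epsilon)$. The same is true for translates of $\psi$. So, for $|t|\le4$, the ratio $U(\epsilon+t)/U(\epsilon)$ does not depend on $\epsilon\in[-2,2]$. Hence $U$ is an exponential there, and $n=n_e$. It follows that $\sum_{|\omega_x|\le R}\phi_x^2D(x)^2\to0$, a contradiction. ∎

We also need a version for matrices $Z$ on the spin-up space. Define

$$
\mathcal M(Z)=s\sum_{a,b}d_b^\dagger d_a\,Z\,d_a^\dagger d_b,\qquad \mathcal G(Z)_{xx'}=\operatorname{tr}(G_x^*G_{x'})Z_{xx'},\qquad \Phi_\ell=\mathcal M(\mathcal G\mathcal M)^{\ell-1}.
$$

**Lemma 3.5.** *We have $\|\Phi_\ell(Z)\|_2\le C\|Z\|_2$. For every $\delta>0$ there is $\ell_0$, independent of $\eta$ and $\xi$, such that for small $\xi$ and large $N$,*

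$$
\|F\,\Phi_\ell(Z)\|_2\le\delta\|Z\|_2\qquad(\ell\ge\ell_0).
$$

*Proof.* Let $\mathsf M$ be the symmetric kernel on pairs $(x,x')$ that applies the same move to both entries, with weight $s$. Then $\|\mathsf M\|\le\lambda^2$, which settles $\ell=1$. Let $\mathsf g$ be multiplication by $(\gamma_x\gamma_{x'})^{1/2}$, and put $\mathsf K=\mathsf g\mathsf M\mathsf g$. For $\ell\ge2$ we have, entrywise,

$$
|\Phi_\ell(Z)|\le\mathsf M\mathsf g\,\mathsf K^{\ell-2}\phi_0,\qquad\phi_0=\mathsf g\mathsf M|Z| .
$$

A common move preserves $I=x\setminus x'$ and $I'=x'\setminus x$. At fixed $(I,I')$, a function of $(x,x')$ can be viewed as a function of $x$ alone or of $x'$ alone. Also,

$$
(\gamma_x\gamma_y\gamma_{x'}\gamma_{y'})^{1/2}\le\tfrac12(\gamma_x\gamma_y+\gamma_{x'}\gamma_{y'}).
$$

So on nonnegative functions the quadratic form of $\mathsf K$ is at most the mean of two forms of $\mathcal K$. This gives $\|\mathsf K\|\le1$ and the first claim. With $W=D(x)^2+|I|/N$, Lemma 3.4 then gives, for any $\delta'>0$,

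$$
\sum W\phi^2\le\delta'\|\phi\|^2+2C_{\delta'}\langle\phi,(1-\mathsf K)\phi\rangle\qquad(\phi\ge0).
$$

Apply this to $\phi=(1+\mathsf K)\mathsf K^{\ell-2}\phi_0$, which dominates $\mathsf K^{\ell-2}\phi_0$. By the spectral theorem, $\langle\phi,(1-\mathsf K)\phi\rangle\le C\|\phi_0\|^2/\ell$. The last move $\mathsf M$ changes $W$ by $o(1)$. Applying (6) to each column, we get

$$
\|F\Phi_\ell(Z)\|_2^2\le C\big(\delta'+C_{\delta'}/\ell+o(1)\big)\|Z\|_2^2 .
$$

Choose $\delta'$ small and then $\ell_0$ large. ∎

## 4. Expansion to an extensive number of collisions

### 4.1 An approximate inverse

Let $H_\zeta=H+\zeta F^2$, and take

$$
\eta\in[\alpha\theta,1],\qquad|\zeta|\le2\theta,\qquad|z-E-i\eta|\le2\delta\theta . \tag{10}
$$

Then $z-H_\zeta=G^{-1}+\Sigma-X-\Delta$, where

$$
\Delta=\zeta F^2+\Delta_0,\qquad\Delta_0=\Sigma-\sigma-(z-E-i\eta).
$$

For small $\xi$, Lemma 3.2 gives $\|\Delta_0\|\le3\delta\theta$. Define

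$$
Y_{-1}=0,\qquad Y_0=G,\qquad Y_{\ell+1}=Y_\ell(X+\Delta)G-Y_{\ell-1}\Sigma G .
$$

A telescoping sum gives

$$
\Big(\sum_{\ell<L}Y_\ell\Big)(z-H_\zeta)=1-Y_LG^{-1}+Y_{L-1}\Sigma . \tag{11}
$$

**Proposition 4.1.** *Given $r,\alpha,\delta_1$, one can choose $\delta$ and $\theta\le1/8$ with the following property. For every sufficiently small $\xi$ and every $M$, there is an integer $K_0$ such that*

$$
\mathbb E\|Y_L\|_2^2\le e^{-MN},\qquad L\in\{K_0N-1,\,K_0N\}.
$$

*This holds for each $\eta\in[\alpha\theta,1]$ and large $N$, uniformly in $A$, in $E$, and in $z,\zeta$ satisfying (10).*

The operator $Y_L$ is a sum of words in the letters $X$, $\Delta$ and $-\Sigma$, with a factor $G$ between letters and at both ends. The letter $-\Sigma$ has length two and cancels the Wick contraction of two neighbouring $X$'s. By inclusion–exclusion and Appendix A,

$$
\mathbb E\operatorname{Tr}Y_LY_L^*=\sum_{\text{diagrams}}N^{1-g}\operatorname{val}. \tag{12}
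$$

A *diagram* consists of two words of length $L$ in $X$ and $\Delta$, called its halves, and a pairing of all the $X$'s. No pair may join neighbouring letters of the same half. The integer $g$ is the number of *reconnections*. Reconnections, corners, faces and the value $\operatorname{val}$ are defined in Appendix A. We treat $g<N$ and $g\ge N$ separately.

### 4.2 Diagrams with few reconnections

Let $d$ be the number of letters $\Delta$. A pair is *transverse* if it joins the two halves and *internal* otherwise. Their numbers are $p_{\rm tr}$ and $p_{\rm in}$, and $p=p_{\rm tr}+p_{\rm in}=L-d/2$.

Count the first and last corners as one. A corner is *plain* if it holds a single $G$ or $G^*$ and nothing else. At most $d+2$ corners are not plain. A face is *regular* if it consists of two plain corners. Such a face lies between two pairs of the form $(j,j')$ and $(j+1,j'-1)$.

Pairs connected through regular faces form *ribbons*. A ribbon of length $\ell$ has an opening side and a closing side, each made of $\ell$ consecutive letters $X$ in one half.

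The *gap* after a transverse side is the part of its half that lies between this side and the next transverse side towards the middle of the diagram. If there is no next side, the gap extends to the middle. A transverse ribbon is *dressed* if one of its two gaps contains a $\Delta$.

**Lemma 4.2.** *At most $6(g+d+1)$ corners lie outside regular faces, so there are at most $3(g+d+1)$ ribbons. Among the transverse ribbons, at most $d$ are dressed and at most $3(g+1)$ are undressed.*

*Proof.* There are $2p$ corners and $p+1-g$ faces. If $\deg$ counts the corners of a face, then $\sum(\deg-2)=2g-2$. A face with one corner cannot be plain, so there are at most $d+2$ such faces. Faces of degree at least three therefore contain at most $6g+3d$ corners. The remaining irregular faces contain at most $2(d+2)$ corners. The number of sides equals the number of corners outside regular faces. This proves the first claim.

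Each $\Delta$ lies in at most one gap, which bounds the number of dressed ribbons.

Now delete all $\Delta$'s, and then repeatedly delete internal pairs of neighbouring letters. Each deleted pair takes one face with it, so $g$ is unchanged. By the first claim, the reduced diagram has at most $3(g+1)$ ribbons.

Consider the innermost pair of an original transverse ribbon. If it is not the innermost pair of a reduced ribbon, both of its gaps were deleted entirely. One of them contained letters, since otherwise the original ribbon would continue. That gap contained a $\Delta$, because the original diagram has no internal pair of neighbours. So the undressed ribbons map injectively to the reduced ribbons. ∎

**Lemma 4.3.** *Let $q$ be the number of dressed ribbons of length at least $\ell_0$. Then*

$$
|\operatorname{val}|\le2^Ne^{-c\eta L}\,C^{g+d+1}\theta^d\,e^{-c\eta p_{\rm tr}-cp_{\rm in}}\,\delta^{cq}. \tag{13}
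$$

*Proof.* We prove two bounds and interpolate between them.

*First bound.* Insert the configuration basis everywhere. The matrix $|\Delta_{xy}|$ is dominated by a combination of partial bijections, each a product of at most two moves, with total weight $C\theta$. Fix one such bijection for each $\Delta$. The whole sequence of configurations is then determined by the labels and by the configuration at either end.

Bound each $G$ outside the regular faces by $C$. A regular face contributes at most $\gamma_x\gamma_{x'}$ in a transverse ribbon and at most $\tilde\gamma_x\tilde\gamma_{x'}$ in an internal one. Use Cauchy–Schwarz to separate the opening sides from the closing sides.

In the sum that carries the opening sides, choose the labels from left to right. The moves on closing sides are then forced. An opening side of length $\ell$ contributes at most $\lambda^2\|P^{\ell-1}1\|_\infty$, or $\lambda^2\|\tilde P^{\ell-1}1\|_\infty$ if it is internal. Treat the other sum from right to left. Lemmas 3.3 and 4.2 give

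$$
|\operatorname{val}|\le2^NC^{g+d+1}\theta^de^{-c\eta p_{\rm tr}-cp_{\rm in}} . \tag{14}
$$

*Second bound.* Fix the labels of the internal pairs, at a cost $\lambda^{2p_{\rm in}}$. Fix the indices of all faces except the regular faces of transverse ribbons. What remains is a weighted sum of terms $\operatorname{Tr}WW'^*$, where $W$ and $W'$ are the operator products along the two halves. By Cauchy–Schwarz it suffices to bound the weighted sums of $\operatorname{Tr}W^*W$ and $\operatorname{Tr}W'^*W'$.

Write $W=Z_0V_1Z_1\cdots V_kZ_k$, where the $V_i$ are the transverse sides, of lengths $\ell_i$. Each summed variable occurs exactly once in $W$. So the first sum equals

$$
\operatorname{Tr}\,Z_k^*\,\Phi_{\ell_k}\big(\cdots Z_1^*\,\Phi_{\ell_1}(Z_0^*Z_0)\,Z_1\cdots\big)\,Z_k .
$$

This is at most $2^N$ times the product of the Hilbert–Schmidt operator norms of the successive maps.

If $Z_i$ has $j$ letters, of which $d'$ are $\Delta$'s, then $\|Z_i\|\le B_i:=C^{j+1}\theta^{d'}$. Suppose $d'\ge1$. Write the first $\Delta$ as $\zeta F^2+\Delta_0$, and commute one factor $F$ to the left end. All the commutators are $o(1)$. For the factors $G_x(k)$ this follows from the Schur test: $F$ has bounded row sums and connects only configurations whose energies and profiles differ by $o(1)$.

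Thus $Z_i=FZ'+Z''$, with $\|Z'\|\le B_i$ and $\|Z''\|\le\delta B_i$. If $\ell_i\ge\ell_0$, Lemma 3.5 shows that the map $Z\mapsto Z_i^*\Phi_{\ell_i}(Z)Z_i$ has norm at most $C\delta B_i^2$. In all cases its norm is at most $CB_i^2$. The same applies to $W'$. Hence

$$
|\operatorname{val}|\le2^NC^{g+d+1+p_{\rm in}}\theta^d\delta^{q/2}. \tag{15}
$$

Take a geometric mean of (14) and (15), giving (15) a weight so small that the decay in $p_{\rm in}$ survives. Then use $L=p+d/2$ to extract the factor $e^{-c\eta L}$. ∎

We now sum (13). Shrink each ribbon to a single pair. This preserves $g$ and leaves a skeleton with at most $7(g+d+1)$ letters. By the encoding in Lemma A.1, there are at most $C^{g+d+1}(2L)^g$ skeletons with given $g$ and $d$.

A diagram is determined by its skeleton and its ribbon lengths. The sum over one length gives $C$ for an internal ribbon, $C/\eta$ for an undressed transverse ribbon, and $\ell_0+C\delta^c/\eta$ for a dressed one. So the terms of (12) with $g<N$ contribute at most

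$$
N2^Ne^{-c\eta L}\sum_{g<N}\Big(\frac{CK_0}{\eta^3}\Big)^{g+1}\sum_{d\ge0}\Big(C\theta\ell_0+\frac{C\delta^c}{\alpha}\Big)^d ,
$$

where we used $\eta\ge\alpha\theta$. Choose $\delta$, then $\ell_0$, and then $\theta$ so that the last bracket is at most $1/2$. For large $K_0$, the factor $e^{-c\eta L}$ beats $(CK_0/\eta^3)^N$. The total is then at most $e^{-MN}/2$.

### 4.3 Diagrams with many reconnections

In this subsection $C$ may depend on all parameters chosen so far, including $\eta$, $\xi$ and $K_0$. We show that the terms with $g\ge N$ decay faster than any exponential in $N$.

Expand each $\Delta$, and write $\Sigma$ as a contracted pair $XGX$, which leaves $g$ unchanged. This produces $C^N$ words, each with $O(N)$ factors. A factor is $X$, $\hat A/N$, a bounded function of the profile, or one of $G,\sigma$. In the second half the last two appear as adjoints. Any two $X$'s are separated by a $G$ or $G^*$. It suffices to bound $\sum_{\pi:\,g\ge N}N^{-g}|\operatorname{val}(\pi)|$ for one word, where $\pi$ runs over its pairings.

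**Passing to time.** The Cauchy representations of Sec. 3.2 give

$$
G_x(k)=\int_0^\infty\eta e^{-\eta t}\,e^{-iE_xt}\,a(t,n^x,k)\,dt,\qquad|a|\le C,
$$

and a similar formula for $\sigma_x$. Each such factor thus carries an independent exponential duration. Let $t_j$ be the total duration to the left of the $j$-th $X$, counting durations in the second half as negative. The *lag* of a pair $(j',j)$ with $j'<j$ is $\tau=t_j-t_{j'}$.

Fix the durations and the face indices. Expand the trace over a configuration $x$, the labels of the pairs, and the matrix entries chosen in the factors $\hat A$. If the last block is short, pad it with dummy orbitals of energy zero, and give the value zero to terms that use them.

Commute all free evolutions to the right. A pair with label $(a,b)$ and lag $\tau$ acquires the phase $e^{i\tau(\epsilon_a-\epsilon_b)}$. Each term becomes an amplitude of size at most $C^N$ times a product over the $n=\lceil N/r\rceil$ blocks,

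$$
\prod_BW_B(\vartheta_B,\mathbf k_B),\qquad W_B(\vartheta,\mathbf k)=\prod_{l=1}^re^{i\epsilon_{B,l}\vartheta_l}\prod_{l,l'}(A_{B,ll'})^{k_{ll'}} .
$$

Here $\vartheta_B\in\mathbb R^r$ collects the times attached to the orbitals of $B$, and $\mathbf k_B$ counts the entries of $A$ used in $B$. Note that $|W_B|\le1$.

**Permuting the blocks.** Call two blocks equivalent if they have the same size and their corresponding orbitals lie in the same cells. There are at most $C$ classes, so the group $\mathfrak G$ of permutations within classes has order at least $(n/C)^n$.

The amplitude is a diagonal matrix element of a product of moves and functions of the profile. It is therefore invariant under $\mathfrak G$, including its fermionic sign. So we may average the block product over $\mathfrak G$. With independent uniform phases $u_B$, a standard formula for permanents (cf. [20]) gives

$$
\sum_{\varsigma\in\mathfrak G}\prod_BW_{\varsigma B}(\vartheta_B,\mathbf k_B)=n^n\,\mathbb E_u\prod_B\bar u_B\,Q_B(\vartheta_B,\mathbf k_B),\qquad Q_B=\frac1n\sum_{B'\sim B}u_{B'}W_{B'} .
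$$

Consequently

$$
|\operatorname{val}(\pi)|\le C^N\,\mathbb E_u\,\mathbb E_{\rm durations}\operatorname{Av}\prod_B|Q_B(\vartheta_B,\mathbf k_B)|, \tag{16}
$$

where $\operatorname{Av}$ is the uniform average over $x$, the labels and the entries.

Fix $u$. Let $\mathfrak F$ be the family of functions $\tau\mapsto|Q_B(\vartheta+\tau\mathbf e_l,\mathbf k)|$ with $|\vartheta|_\infty\le N^3$ and $|\mathbf k|_\infty\le N^2$. They take values in $[0,1]$ and are uniformly Lipschitz in $\tau$ and $\vartheta$. So $\mathfrak F$ has a $1/N$-net of polynomial size in the supremum norm.

Let $I$ be an interval of length $O(N)$. Expanding the square gives, uniformly in $\psi\in\mathfrak F$,

$$
\frac1N\int_I\psi^2\le\frac1{n^2}\sum_{B,B'}\min\Big(\frac{|I|}N,\frac2{N|\epsilon_{B,l}-\epsilon_{B',l}|}\Big)=o(1), \tag{17}
$$

because the limiting spectral distribution has no atoms.

**Good durations.** Let $K'$ and $\Lambda$ be constants. Call the durations *good* if their sum is at most $K'N$ and

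$$
\sum_{j'}\psi(t-t_{j'})\le e^{-\Lambda}N\qquad\text{for all }\psi\in\mathfrak F,\ |t|\le K'N. \tag{18}
$$

For any $M'$, the first condition fails with probability at most $e^{-M'N}$ if $K'$ is large.

The times $t_{j'}$ of the first half are distinct points of a Poisson process of rate $\eta$. Given the first half, the same is true of the second half, with time reversed. For fixed $\psi$, $t$ and any $\Lambda'$, (17) therefore gives

$$
\mathbb E\exp\Big(\Lambda'\sum_{|t_{j'}|\le K'N}\psi(t-t_{j'})\Big)\le\exp\Big(2\eta e^{\Lambda'}\int_{|\tau|\le2K'N}\psi\Big)=e^{o(N)}.
$$

Apply Markov's inequality with large $\Lambda'$, and take a union bound over a net in $(\psi,t)$. The durations are good except with probability $2e^{-M'N}$. Since $\sum_\pi N^{-g}\le C^N$ by Lemma A.1, the exceptional durations are negligible. We now fix good durations.

**Resonant pairings.** Let $\alpha'>0$. Call $\pi$ *resonant* if, for some $\psi\in\mathfrak F$, the sum of $\psi(\tau)$ over the lags of its reconnections is at least $\alpha'N$.

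Apply Lemma A.1 with weights $e^{\Lambda\psi(t_j-t_{j'})}\le1+e^\Lambda\psi(t_j-t_{j'})$, and use (18). Summing over the net gives

$$
\sum_{\pi\ \rm resonant}N^{-g}\le C^Ne^{-\Lambda\alpha'N/2}, \tag{19}
$$

with $C$ independent of $\Lambda$ and $\alpha'$.

**Nonresonant pairings.** Let $\pi$ be nonresonant, with $N\le g\le CN$. In the average (16), fix everything except the *block* that contains the first label of each reconnection. A reconnection assigned to $B$ adds $\tau\mathbf e_l$ to $\vartheta_B$, where its lag $\tau$ and its position $l$ are fixed.

Suppose that block $B$ receives $g_B$ reconnections. List them in order, divide by $g_B!$, and drop the requirement that the listed reconnections be distinct. In each nonempty list, sum over the last entry first. By nonresonance this gives at most $r\alpha'N\le r\alpha'g$. So, for any $\Lambda_0\ge1$, the average over the $n^g$ assignments is at most

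$$
\sum_{\sum g_B=g}\ \prod_B\frac{(g/n)^{g_B}}{g_B!}(r\alpha')^{1[g_B>0]}\le\Lambda_0^{-g}\big(1+r\alpha'e^{\Lambda_0g/n}\big)^n . \tag{20}
$$

Choose $\Lambda_0$ large. Then choose $\alpha'$ so small that (20) is at most $2^N\Lambda_0^{-N}$. Finally choose $\Lambda$ large in (19). In this way both contributions beat the factors $C^N$ by any prescribed exponential.

The terms with $g\ge N$ therefore contribute at most $e^{-MN}/2$. This proves Proposition 4.1. ∎

## 5. Thermalization and its consequences for one-body observables

We work on the event $\|X\|\le C_0$ of Lemma A.2.

### 5.1 From the resolvent to time averages

We first show that, for fixed $A\in\mathcal A_r$ and outside an event of probability $O(N^5e^{-MN})$,

$$
\|(z-H_\zeta)^{-1}\|\le C_2^N\qquad\text{for all }|\zeta|\le\theta,\ \operatorname{Im}z\ge\alpha\theta . \tag{21}
$$

The constant $C_2$ depends on all the parameters. For $\operatorname{Im}z\ge1$ the bound follows from $\|\zeta F^2\|\le1/2$.

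*Spectral edges.* Let $\operatorname{Re}z/N\le e_-+\delta_1$, and let $\psi$ be a unit vector with $\|(z-H_\zeta)\psi\|\le1$. Then $\|(\hat h-\operatorname{Re}z)\psi\|\le C$. So all but $o(1)$ of the weight of $\psi$ lies on configurations with $E_x/N\le e_-+2\delta_1$.

Let $x'$ be the Fermi sea. For these configurations, $|x\setminus x'|/N$ and $|D(x)|$ are uniformly small when $\delta_1$ and $\xi$ are small. We fix $\delta_1$, depending on $\alpha$, so that (6) gives $\|F\psi\|^2\le\alpha/2$. Then $\operatorname{Im}\langle\psi,(z-H_\zeta)\psi\rangle\ge\alpha\theta/2$, which gives (21). The upper edge is treated in the same way.

*Bulk.* Cover the remaining values of $z$ by $O(N)$ discs of radius $\delta\theta$, with centres $E+i\eta$ involving a bounded number of values of $\eta$. For each centre, $Y_L$ is a polynomial in $(z,\zeta)$. So the supremum of $\|Y_L\|_2^2$ over this disc and over $|\zeta|\le\theta$ is at most $16$ times its mean over the polydisc (10).

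Let $L=K_0N$. Proposition 4.1 and Markov's inequality give $\|Y_L\|,\|Y_{L-1}\|\le N^{-2}$ on all the discs, with the stated probability. Since $\|G^{-1}\|\le CN$ and $\|Y_\ell\|\le C^{\ell+1}$, identity (11) proves (21).

*Proof of Proposition 3.1.* Integrate the resolvent around the rectangle $|\operatorname{Re}z|\le5N$, $-1\le\operatorname{Im}z\le\alpha\theta$. For a suitable $K$ this gives

$$
\|e^{-iTH_\zeta}\|\le CN\,C_2^N\,e^{\alpha\theta T}\le e^{2\alpha\theta T}\qquad(T\ge KN,\ |\zeta|\le\theta).
$$

The function $\zeta\mapsto\log\|e^{-iTH_\zeta}\|$ is subharmonic and vanishes for real $\zeta$. In the upper half-disc of radius $\theta$, the arc has harmonic measure $\frac4\pi\arctan(y/\theta)$ as seen from $iy$. Hence $\log\|e^{-iTH_{iy}}\|\le3\alpha Ty$.

On the other hand,

$$
e^{iTH}e^{-iTH_{iy}}=1+y\int_0^Te^{iHt}F^2e^{-iHt}dt+O(y^2).
$$

Letting $y\downarrow0$, we obtain the operator inequality

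$$
\frac1T\int_0^Te^{iHt}F^2e^{-iHt}dt\le3\alpha . \tag{22}
$$

Suppose that $\|(H/N-e)\Psi\|\le\alpha_0$. Since $H-\hat h$ is bounded, at all times

$$
\|(e(x)-e)\Psi_t\|\le\alpha_0+C\xi+o(1).
$$

For small $\alpha_0$ and $\xi$, (3) lets us replace $\varphi_A(e(x))$ by $\varphi_A(e)$. This gives (5) with $8\alpha$ on the right.

Finally, $\mathcal A_r$ is the unit ball of a real normed space of dimension at most $rN$. It has an $\alpha$-net with at most $(3/\alpha)^{rN}$ elements, and the left side of (5) is Lipschitz in $A$. Take $M$ large, apply a union bound, and rescale $\alpha$. ∎

The case $r=1$ is Theorem 2.2(b).

### 5.2 The full one-body density matrix

Let $\Gamma$ be the time average in Theorem 2.2(a), with $T\ge N$. Put $\Xi=\Gamma-n_e(h)$, so that $\|\Xi\|\le1$. Constants now depend only on $\lambda$ and $C_*$. Integrating the Heisenberg equation for a Hermitian matrix $B$ gives

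$$
|\operatorname{Tr}([h,B]\Gamma)|\le\|[X,\hat B]\|+2\|B\|_1/T . \tag{23}
$$

By Lemma A.2 the right side is at most $C\|B\|$. Hence $\|[h,\Gamma]\|_1\le C$. It follows that

$$
\sum_{a,b}|\Gamma_{ab}|^2\,\big|1-e^{it(\epsilon_a-\epsilon_b)}\big|^2=\|\Gamma-e^{iht}\Gamma e^{-iht}\|_2^2\le C|t| .
$$

For $k\ge1$, call a pair $(a,b)$ *near* if $|\epsilon_a-\epsilon_b|\le k/N$. Averaging the last bound over $0\le t\le2N/k$ shows that the other pairs contribute at most $CN/k$ to $\|\Xi\|_2^2$.

By (A2) and Cauchy–Schwarz over intervals of length $1/N$, there are at most $CkN$ near pairs. Consider an orbital with a near partner in another block. It either lies within $\sqrt r$ places of an end of its block, or has at least $\sqrt r$ near partners. There are at most $CkN/\sqrt r$ such orbitals, and each row of $\Xi$ has norm at most one.

At most $6\sqrt N$ blocks have an energy spread above $N^{-1/2}$. The restriction $A$ of $\Xi$ to the other diagonal blocks lies in $\mathcal A_r$. Proposition 3.1, applied with accuracy $\alpha'$, gives $\|A\|_2^2=\operatorname{Tr}A\Xi\le N\sqrt{\alpha'}$. Altogether,

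$$
\frac1N\|\Xi\|_2^2\le\frac Ck+\frac{Ck}{\sqrt r}+\sqrt{\alpha'}+o(1).
$$

Choosing $k$, then $r$, and then $\alpha'$ proves the first bound in (4).

### 5.3 Local observables

Let $v\in\mathcal V$. Remove the components with $N|v_a|^2>\Lambda$. This changes $\langle v,\Xi v\rangle$ by at most $2\sqrt{C_*/\Lambda}$.

For the truncated vector, write $|v\rangle\langle v|=O+i[h,B]$. Here $O$ keeps the entries at near pairs, and $B_{ab}=-iv_a\bar v_b/(\epsilon_a-\epsilon_b)$ at the other pairs. The count of near pairs, applied on dyadic scales, gives

$$
\|O\|_2^2\le C\Lambda^2k/N,\qquad\|B\|_2^2\le C\Lambda^2N/k .
$$

The matrix $B$ is Hermitian and deterministic. By Lemma A.2, the right side of (23) is at most $C\|B\|_2/\sqrt N$, except with probability $e^{-2N}$. Since $\operatorname{Tr}([h,B]\,n_e(h))=0$, we get

$$
|\langle v,\Xi v\rangle|\le2\sqrt{\frac{C_*}\Lambda}+\frac{C\Lambda}{\sqrt k}+C\Lambda\sqrt k\,\frac{\|\Xi\|_2}{\sqrt N}.
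$$

Choose $\Lambda$, then $k$, and then the accuracy in Sec. 5.2. A union bound over $\mathcal V$ proves the second bound in (4). This completes the proofs of Theorems 2.2 and 2.1. ∎

## 6. Conclusion

One flipped spin with a random two-body interaction removes all the eigenstates of random free fermions that are non-thermal for the one-body observables considered here. It does so at any fixed coupling, although it changes the energy density only by $O(1/N)$.

The proof also extends to an interacting model the attribution of roles made in [5]. The limiting density of states fixes the thermal function and supplies the dephasing. The random interaction supplies detailed balance. Delocalized orbitals carry the result from extensive observables to single sites. Two-level correlations enter only through the upper bound (A2), so Poisson and GOE spectra lead to the same conclusions.

Three questions remain open. The first is to treat products of several local densities, and to obtain rates in $N$ and the off-diagonal part of ETH. The second is to replace the complex Gaussian interaction by a real one or by the Hubbard term. The third is to allow a positive density of flipped spins.

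## Appendix A. Contraction rules

Consider the trace of a product of $2p$ factors $X$ and any number of deterministic operators that are diagonal in the impurity orbital. Number the $X$'s from left to right. *Corner* $j$ is the stretch between the $j$-th and the $(j+1)$-th $X$, for $0\le j\le2p$.

By (2), a Wick pair $(j',j)$ with $j'<j$ carries a label $(a,b)$. It places $d_a^\dagger d_b$ at $j'$ and $d_b^\dagger d_a$ at $j$. It also identifies the impurity index of corner $j'-1$ with that of corner $j$, and the index of corner $j'$ with that of corner $j-1$. These identifications form one path, from corner $0$ to corner $2p$, and some cycles. The path and the cycles are the *faces*.

Add the pairs in the order of their right ends $j$. The link from $j'-1$ to $j$ never closes a cycle, because corner $j$ is still isolated. The link from $j'$ to $j-1$ closes a cycle for at most one choice of $j'$. A pair that closes no cycle is a *reconnection*.

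With $g$ reconnections there are $p+1-g$ faces, so $g$ is twice the genus. The pairing contributes $N^{1-g}\operatorname{val}$, where

$$
\operatorname{val}=s^p\sum_{\rm labels}\ \operatorname*{Av}_{\text{face indices}}\ \operatorname{Tr}_{\uparrow}[\,\cdots]
$$

and the trace is over the spin-up space.

**Lemma A.1.** *A pairing is determined by its set of right ends and its reconnections. Hence, for any weights $w(j',j)\ge0$,*

$$
\sum_\pi\ \prod_{\text{reconnections}}\frac{w(j',j)}N\le4^p\prod_{j=1}^{2p}\Big(1+\frac1N\sum_{j'}w(j',j)\Big).
$$

*Proof.* Read from left to right. At a right end that is not a reconnection, the partner is determined by the earlier pairs. ∎

**Lemma A.2.** *There is $C_0=C_0(\lambda)$ such that $\|X\|\le C_0$ with probability at least $1-e^{-2N}$. For each fixed Hermitian $B$, the bound $\|[X,\hat B]\|\le C_0\|B\|_2/\sqrt N$ holds with the same probability. For all Hermitian $B$, we have $\|[X,\hat B]\|\le2\|B\|\,\|X\|$.*

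*Proof.* The first two claims follow by the moment method of [21]. Both $X$ and $i[X,\hat B]$ have the form $Z=\sum_\mu Z_\mu\otimes J_\mu$, with Hermitian $Z_\mu$ and independent $N\times N$ GUE matrices satisfying $\mathbb EJ_\mu^2=1$. Put $S^2=\|\sum_\mu Z_\mu^2\|$.

Buchholz's inequality [22] states that, for every pairing, the sum of $\operatorname{Tr}Z_{\mu_1}\cdots Z_{\mu_{2p}}$ over indices equal within pairs is at most $\operatorname{Tr}(\sum_\mu Z_\mu^2)^p$ in modulus. Lemma A.1 with $p=N$ then gives $\mathbb E\operatorname{Tr}Z^{2N}\le(CS)^{2N}$.

For $X$ we have $S\le\lambda$. For the commutator, working in an eigenbasis of $B$ gives $S^2\le4\lambda^2\|B\|_2^2/N$. Markov's inequality proves both claims.

The last claim is Bernstein's inequality, applied to the bounded function $t\mapsto e^{it\hat B}Xe^{-it\hat B}$, which has exponential type at most $2\|B\|$. ∎

## Appendix B. The GOE and the Poissonian ensemble

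Let $h=V/\sqrt N$ with $V$ in the GOE. Then (A1) holds almost surely for large $N$, with $\rho$ the semicircle.

If $\mathcal N_I$ is the number of eigenvalues in an interval $I$, then $\mathbb E\mathcal N_I\le CN|I|$ and $\mathbb E\,\mathcal N_I(\mathcal N_I-1)\le(CN|I|)^2$ [23]. So the expected number of pairs in (A2) is $O(N)$. Thus (A2) holds with probability arbitrarily close to one when $C_*$ is large.

The eigenvector matrix is Haar distributed. With probability tending to one, all site vectors $\mathbf e_i$ satisfy $\sum_a|v_a|^4\le C/N$. The same then holds for the normalized combinations of two site vectors that are needed for polarization. We condition on $h$ and apply Theorem 2.1 to these vectors.

It remains to evaluate $n_e(h)$. By concentration on the sphere, the projection onto the lowest $k$ orbitals has entries $(k/N)\delta_{ij}+o(1)$, simultaneously for all $i,j,k$. Since $n_e$ is monotone, summation by parts gives $n_e(h)_{ij}=f\delta_{ij}+o(1)$, uniformly in $e$. This proves Corollary 2.3.

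The same proof applies to the Poissonian ensemble of [5, 24], which has Haar eigenvectors and independent semicircular eigenvalues. For that ensemble the expected number of pairs in (A2) is $O(N)$ by independence.
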